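\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage{hyperref}
\setlist{leftmargin=*}

\newcommand{\Loss}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\ts}{t_{\mathrm{stab}}}
\newcommand{\tl}{t_{\mathrm{lin}}}
\newcommand{\tp}{t_{\mathrm{poly}}}
\newcommand{\rt}{\rho_{\mathrm{tail}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{Large-Step Gradient Descent on Exponential-Tail Losses:\\
A Short Proof of Self-Stabilization and Three-Phase Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

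\begin{document}
\maketitle

\begin{abstract}
Gradient descent (GD) can converge on a classification loss even when its step size makes the initial dynamics unstable. Tarmoun, MacDonald, Emmanouilidis, Xu and Vidal recently made this quantitative for a class of exponential-tail losses: the iterates stay near a reference line, stabilize in finite time, and then lose their oscillations in three phases. We prove their theorem in about a page, under the same hypotheses. The method is to compare each change in the oscillations with the distance moved along the line during the same step. One invariant region then confines the whole trajectory, and one monotone quantity gives the polynomial decay. The two-sided time schedules and the harmonic sum of the original proof are no longer needed. The shorter argument also raises the damping exponent from $2\varepsilon_*/(e^B-1)$ to $2\varepsilon_*/B$, where $\varepsilon_*$ and $B$ are constants of the loss, and an example shows that no further constant factor can be gained.
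\end{abstract}

\section{Introduction}

The descent lemma covers GD with step size $\eta$ only while the curvature stays below $2/\eta$. Training often reaches or exceeds this threshold and succeeds anyway, a regime called the edge of stability \cite{cohen}. One explanation is \emph{self-stabilization} \cite{damian}, in which the oscillations push the iterates toward lower curvature. This mechanism was turned into convergence rates for least squares by MacDonald et al.~\cite{macdonald}, and for exponential-tail losses by Tarmoun et al.~\cite[Theorem~1]{tarmoun}.

The latter theorem is our subject. Its proof, the only one we know of, goes through two auxiliary theorems of seven steps each. To show that the oscillations decay, it first determines the position along the reference line and the curvature as functions of time, from above and below, and then sums the resulting contraction rates. This suggests a question:
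\begin{center}
\textit{Can the oscillations be controlled without first solving for the trajectory in time?}
\end{center}

They can. Write $x$ for the coordinate along the line and $\vy$ for the component orthogonal to it. For suitable constants $K,\kappa>0$, the argument reduces to the following.

\begin{tcolorbox}[boxrule=0.5pt,boxsep=1pt]
\centering
A step that advances $x$ by $\Delta$ adds at most $K\Delta$ to $\|\vy\|^2$. Once the curvature is small, it multiplies $\|\vy\|$ by at most $e^{-\kappa\Delta}$. A lower bound on the growth of $x$ is therefore the only time schedule required.
\end{tcolorbox}

Our contributions are:
\begin{enumerate}
\item A short, self-contained proof of the whole of \cite[Theorem~1]{tarmoun}, with explicit constants. It consists of one lemma about a single GD step, followed by induction.
\item A strictly larger exponent in the polynomial phase, together with an example showing that it cannot be multiplied by any constant greater than one.
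\end{enumerate}

Section~\ref{sec:related} discusses earlier work and says which ingredients we take from it. Section~\ref{sec:setup} introduces the setting, Section~\ref{sec:conv} states the theorem, and Section~\ref{sec:inst} examines the exponent. The complete proof is Appendix~\ref{app:proof}.

\myparagraph{Notation} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ is the Loewner order. The symbols $\lesssim$ and $\gtrsim$ hide positive constant factors, and $\asymp$ means that both hold. Our $x$, $\vy$, $\delta$ and $b$ are the $\theta^\parallel$, $\bth^\perp$, $\delta_r$ and $\beta_{\mathrm{tail}}$ of \cite{tarmoun}.

\section{Related Work}\label{sec:related}

\begin{table}[t]
\centering\small
\caption{What each proof uses to reach the conclusions of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Conclusion} & \textbf{Tarmoun et al.~\cite{tarmoun}} & \textbf{This work}\\
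\midrule
Confinement & Stopping time, then a second bootstrap & One invariant region\\
Parallel growth & Upper and lower schedules & Lower bound only\\
Sharpness decay & Upper and lower schedules & Upper bound only\\
Polynomial damping & Harmonic sum over the schedules & $e^{\kappa x}\|\vy\|$ is nonincreasing\\
\midrule
Exponent obtained & $2\varepsilon_*/(e^B-1)$ & $2\varepsilon_*/B$\\
\bottomrule
\end{tabular}
\end{table}

\myparagraph{Large steps on separable data}
With small steps, GD on separable logistic regression converges in direction to the max-margin classifier \cite{soudry}. Wu et al.\ extended this to every constant step size on nondegenerate data \cite{wu23}, and showed that large steps accelerate the decay of the loss \cite{wu24}. The length of the unstable phase has since been estimated much more precisely, in the plane \cite{crawshaw} and in general dimension \cite{wen,gong}. These results allow far larger steps than the theorem considered here. They rely on the form of the loss as a sum over examples, and do not cover the abstract class of \cite{tarmoun}.

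\myparagraph{Measuring the dynamics by their progress}
Comparing a squared norm with progress along a separator goes back to the perceptron bound \cite{novikoff}. Lyu and Li \cite{lyu} measure the improvement of the margin against the growth of the parameter norm. Closest to our treatment of the polynomial phase is \cite{wu23}, which views the orthogonal iterates as approximate GD on a strongly convex potential, with a decaying step size set by the parallel coordinate. We use the fact that such effective step sizes are comparable to the increments of that coordinate, so that their sum telescopes.

\myparagraph{Relationship to \cite{tarmoun}}
The setting, the assumptions and the theorem, apart from the improved exponent, are due to Tarmoun et al. We keep three ingredients of their proof and derive each again: the multiplicative form of the orthogonal update with its spectral bounds, the inequality between oscillation growth and drift in Lemma~\ref{lem:step}(a), and the substitution $z=e^{b(x-x_*)}$. Their admissibility condition is phrased in terms of the constant in the second of these. What we add is Lemma~\ref{lem:step}(d), which replaces their route to polynomial decay, and an invariant region that covers both phases. Table~\ref{tab:comparison} lists the parts that become unnecessary.

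\section{Setup and Motivation}\label{sec:setup}

Let $\Loss:\RR^d\to\RR$ be a loss, and let $\bth_{t+1}=\bth_t-\eta\nabla\Loss(\bth_t)$ with $\eta>0$.

\subsection{Warmup Example}

For $\sigma>0$, take the planar loss
\begin{equation}\label{eq:model}
\Loss(x,y)=e^{-x}\bigl(1+\tfrac{\sigma}{2}y^2\bigr).
\end{equation}
With $s=\eta\sigma e^{-x}$, a GD step sends $(x,y)$ to $(x+\Delta,(1-s)y)$, where $\Delta=s\,(1/\sigma+y^2/2)$. The same factor $s$ drives both coordinates, so it can be eliminated between them.
\begin{itemize}
\item \textbf{Growth.} If $s>2$, then $y^2$ increases by $(s-2)sy^2\le 2(s-2)\Delta$. The total growth is thus limited by the distance traveled before $s$ drops to $2$.
\item \textbf{Damping.} If $s\le1$ and $|y|\le r$, then $s\ge\gamma\Delta$ with $\gamma=\sigma/(1+\sigma r^2/2)$. Hence $0\le 1-s\le e^{-\gamma\Delta}$, and $e^{\gamma x}|y|$ does not increase.
\item \textbf{Time.} Since $e^{x+\Delta}\ge e^x(1+\Delta)\ge e^x+\eta$, we have $e^{x_t}\ge\eta t$. A bound $|y_t|\lesssim e^{-\gamma x_t}$ therefore gives $|y_t|\lesssim t^{-\gamma}$.
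\end{itemize}
The general proof makes the same three comparisons.

\subsection{Subspace Decomposition and Coupled Dynamics}

Fix a unit vector $\vv$ and a subspace $U\perp\vv$ such that $\bth_0$ and all gradients of $\Loss$ lie in $\RR\vv\oplus U$. Then $\bth_t=x_t\vv+\vy_t$ with $\vy_t\in U$. We write $\Loss(x,\vy)$ for $\Loss(x\vv+\vy)$, take all $\vy$-derivatives within $U$, and set
\[
g:=-\partial_x\Loss,\qquad
\ell(x):=\Loss(x,0),\qquad
H(x):=\nabla^2_{\vy}\Loss(x,0),\qquad
\lambda_1(x):=\lambda_{\max}(H(x)).
\]
We call $g$ the drift and $\lambda_1$ the sharpness. One GD step maps $(x,\vy)$ to $(x+\Delta,\vy^+)$, where
\begin{equation}\label{eq:gd}
\Delta=\eta\,g(x,\vy),\qquad \vy^+=\vy-\eta\nabla_{\vy}\Loss(x,\vy).
\end{equation}

\section{Convergence Analysis}\label{sec:conv}

Fix a radius $r>0$. The hypotheses below are those of \cite{tarmoun}, which we need only at this radius.

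\begin{tcolorbox}[colback=blue!3,colframe=blue!40!black,fonttitle=\bfseries,title={Assumption A (Valley Geometry)}]
\begin{enumerate}[label=\textbf{A.\arabic*.}]
\item $\Loss$ is $C^4$, and $\nabla_{\vy}\Loss(x,0)=0$ for every $x$. (Hence also $\partial_x\nabla_{\vy}\Loss(x,0)=0$.)
\item For some $\tilde x$ and $\delta\in[0,1)$, all $x\ge\tilde x$ and $\|\vy\|\le r$ satisfy
\[(1-\delta)H(x)\preceq\nabla^2_{\vy}\Loss(x,\vy)\preceq(1+\delta)H(x).\]
\item For some $\bar x$, all $x\ge\bar x$ satisfy $\ell'(x)<0$, $H(x)\succ0$ and $H'(x)\preceq0$.
\end{enumerate}
\end{tcolorbox}

\begin{tcolorbox}[colback=orange!3,colframe=orange!50!black,fonttitle=\bfseries,title={Assumption B (Decay Profile)}]
\begin{enumerate}[label=\textbf{B.\arabic*.}]
\item On each bounded interval $J\subseteq[\bar x,\infty)$, we have $-H'\succeq\beta_JH$ for some $\beta_J>0$.
\item For some $b>0$ and $x_{\mathrm{tail}}$, we have $g(x,\vy)\asymp e^{-bx}$ and $\lambda_1(x)\asymp e^{-bx}$, uniformly over $x\ge x_{\mathrm{tail}}$ and $\|\vy\|\le r$.
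\end{enumerate}
\end{tcolorbox}

\myparagraph{Stability threshold}
Let $x_0\ge\max(\bar x,\tilde x)$, and define the corrected sharpness and the threshold by
\[
s(x):=\eta(1+\delta)\lambda_1(x),\qquad x_*:=\inf\{x\ge x_0:s(x)\le2\}.
\]
On $[x_0,\infty)$ the function $s$ is continuous, is nonincreasing by A.3, and tends to zero by B.2. So $x_*$ is finite, $s>2$ on $[x_0,x_*)$, and $s\le2$ on $[x_*,\infty)$. When $x_*\ge x_{\mathrm{tail}}$, we write the bounds of B.2 as
\begin{equation}\label{eq:tail}
\frac{A_-}{z}\le g(x,\vy)\le\frac{A_+}{z},\qquad
\frac{\lambda_-}{z}\le\lambda_1(x)\le\frac{\lambda_+}{z},\qquad z:=e^{b(x-x_*)},
\end{equation}
for $x\ge x_*$ and $\|\vy\|\le r$. Centering at $x_*$ rescales the four positive constants by a common factor, so their ratios depend only on B.2.

\myparagraph{Admissibility}
Consider the compact slab where $x_0\le x\le x_*$ and $\|\vy\|\le r$. With extrema taken over this slab, the constants
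\[
m:=\min(-\ell'),\qquad G:=\max g,\qquad
\rho:=\min\frac{\lambda_{\min}(H)}{\lambda_1},\qquad \beta:=\beta_{[x_0,x_*]}
\]
are positive and finite. Let $c\ge0$ be any constant such that, on the slab,
\begin{equation}\label{eq:taylor}
\bigl|g(x,\vy)+\ell'(x)+\tfrac12\inner{\vy}{H'(x)\vy}\bigr|\le c\|\vy\|^3.
\end{equation}
Taylor's theorem provides one, since $g$ is $C^3$, $\nabla_{\vy}g(x,0)=0$ and $\nabla_{\vy}^2g(x,0)=-H'(x)$. Put
\[
\chi:=\beta-\frac{\eta(1+\delta)cr}{\rho},\qquad
K:=\frac{2(1+\delta)(s(x_0)-2)}{\chi}.
\]
The triple $(\eta,r,\bth_0)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
s(x_0)>2,\qquad \chi>0,\qquad \|\vy_0\|^2+K(x_*-x_0+\eta G)\le r^2.
\end{equation}
This is the definition in \cite[Appendix~B.1]{tarmoun}, where $K$ is written $2C_{\mathrm{unst}}/(\eta\chi)$. It implies $K>0$ and $\|\vy_0\|\le r$.

\begin{theorem}[Convergence of GD; {\cite[Theorem~1]{tarmoun}} with a larger exponent]\label{thm:main}
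Under Assumptions A and B, let $(\eta,r,\bth_0)$ be admissible, with $x_0\ge\max(\bar x,\tilde x)$ and $x_*\ge x_{\mathrm{tail}}$. Then $\|\vy_t\|\le r$ for all $t\ge0$. Set $\ts:=\inf\{t\ge0:x_t\ge x_*\}$.

\smallskip\noindent
\textbf{I. Unstable phase.} For $0\le t<\ts$,
\[
x_t-x_0\ge\eta mt,\qquad \lambda_1(x_t)\le\lambda_1(x_0)\,e^{-\beta\eta mt}.
\]
Moreover, $\ts\le\lceil(x_*-x_0)/(\eta m)\rceil$ and $s(x_{\ts})\le2$.

\smallskip\noindent
\textbf{II. Stable phase.} Let $\alpha:=b\eta A_-$. For $t\ge\ts$,
\[
x_t-x_*\ge\frac1b\log\bigl(1+\alpha(t-\ts)\bigr)=\Omega(\log t),\qquad
\lambda_1(x_t)\le\frac{\lambda_+}{1+\alpha(t-\ts)}=O(1/t).
\]
Suppose also that, for some $\rt\in(0,1]$,
\begin{equation}\label{eq:cond}
H(x)\succeq\rt\lambda_1(x)I\qquad\text{for all }x\ge x_*.
\end{equation}
Put $\varepsilon_*:=\rt(1-\delta)/(1+\delta)$. Let $\tl$ and $\tp$ be the first times $t\ge\ts$ with $s(x_t)\le2-\varepsilon_*$ and with $s(x_t)\le1$, respectively. Then $\ts\le\tl\le\tp<\infty$, and:
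\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item \textbf{Transition.} For $\ts\le t\le\tl$, we have $\|\vy_t\|\le\|\vy_{\ts}\|$.
\item \textbf{Linear contraction.} For $\tl\le t\le\tp$, we have $\|\vy_t\|\le(1-\varepsilon_*)^{t-\tl}\|\vy_{\tl}\|$, where $0^0=1$.
\item \textbf{Polynomial decay.} For $t>\tp$,
\[
\|\vy_t\|\le e^{-b\gamma(x_t-x_{\tp})}\|\vy_{\tp}\|=O\bigl((t-\tp)^{-\gamma}\bigr),
\]
where $\gamma:=\rt(1-\delta)C_{\mathrm{tail}}$ and $C_{\mathrm{tail}}:=\lambda_-/(bA_+)$.
\end{enumerate}
\end{theorem}

Part (iii) says that the damping is exponential in the distance traveled, at rate $\kappa=b\gamma$. It is polynomial in time because that distance grows logarithmically.

\section{Instantiations and Consequences}\label{sec:inst}

\myparagraph{Comparison of the exponents}
Let $B:=2bA_+/((1+\delta)\lambda_-)$. Our exponent $\gamma$ and the exponent $\gamma_0$ obtained in \cite[Theorem~4]{tarmoun} from the same constants are
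\begin{equation}\label{eq:exponents}
\gamma=\frac{2\varepsilon_*}{B}\;>\;\frac{2\varepsilon_*}{e^B-1}=\gamma_0.
\end{equation}
The factor $(e^B-1)/B$ between them enters the original proof through its upper bound on $x_t$, which we do not use. Since the hypotheses are unchanged, the improvement applies to the symmetric logistic and cross-entropy models of \cite{tarmoun} whenever the original three-phase result does.

\myparagraph{Optimality}
The warmup loss shows that the new exponent is the right one in thin tubes.

\begin{prop}[Lower bound]\label{prop:sharp}
For all $\sigma,r>0$, the loss \eqref{eq:model} has a GD trajectory that satisfies every hypothesis of Theorem~\ref{thm:main} with $\gamma=\sigma/(1+\sigma r^2/2)$, and for which $|y_t|\gtrsim t^{-\sigma}$ as $t\to\infty$.
\end{prop}

The proof is in Appendix~\ref{app:sharp}. Taking $r$ small shows that the theorem becomes false if $\gamma$ is replaced by $C\gamma$, for any fixed $C>1$. For $\sigma=1/4$ and $r\to0$, our exponent tends to the true value $1/4$, while $\gamma_0$ tends to $2/(e^8-1)<10^{-3}$.

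\section{Conclusion}

The convergence theorem of Tarmoun et al.\ follows from a description of one GD step in terms of its parallel displacement. This removes the need to track the trajectory in time from both sides, and improves the damping exponent. We have not enlarged the range of admissible step sizes or relaxed the exact alignment in A.1. It would be useful to know whether the same comparison survives on asymmetric data, where the orthogonal component need not tend to zero.

\begin{thebibliography}{99}
\small
\bibitem{cohen} J.~M. Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}, 2021.
\bibitem{damian} A.~Damian, E.~Nichani, and J.~D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. \emph{ICLR}, 2023.
\bibitem{macdonald} L.~E. MacDonald, H.~Min, L.~Palma, S.~Tarmoun, Z.~Xu, and R.~Vidal. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. \emph{NeurIPS}, 2025.
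\bibitem{tarmoun} S.~Tarmoun, L.~E. MacDonald, K.~Emmanouilidis, Z.~Xu, and R.~Vidal. Classification with large-step gradient descent: Unifying self-stabilization and convergence rates. arXiv:2611.17459, 2026.
\bibitem{soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.
\bibitem{wu23} J.~Wu, V.~Braverman, and J.~D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. \emph{NeurIPS}, 2023.
\bibitem{wu24} J.~Wu, P.~L. Bartlett, M.~Telgarsky, and B.~Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.
\bibitem{crawshaw} M.~Crawshaw and M.~Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. \emph{COLT}, 2026.
\bibitem{wen} H.~Wen, K.~Wen, and J.~Teng. Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459, 2026.
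\bibitem{gong} X.~Gong and A.~Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
\bibitem{novikoff} A.~B.~J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{lyu} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\end{thebibliography}

\newpage
\appendix

\section*{Appendix Roadmap}
\begin{itemize}
\item Appendix~\ref{app:proof} contains the entire proof of Theorem~\ref{thm:main}.
\item Appendix~\ref{app:sharp} proves the lower bound of Proposition~\ref{prop:sharp}.
\item Appendix~\ref{app:extra} recovers the auxiliary estimates of \cite{tarmoun} that our proof bypasses.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{One step: oscillation against displacement}

\begin{lem}[One GD step]\label{lem:step}
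In the setting of Theorem~\ref{thm:main}, let $x\ge x_0$, $\|\vy\|\le r$ and $s=s(x)$. The step \eqref{eq:gd} satisfies the following, where \textup{(c)} and \textup{(d)} assume \eqref{eq:cond}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item If $x<x_*$, then $\eta m\le\Delta\le\eta G$ and $\|\vy^+\|^2\le\|\vy\|^2+K\Delta$.
\item If $x\ge x_*$, then $\Delta>0$ and $\|\vy^+\|\le\|\vy\|$.
\item If $1\le s\le2-\varepsilon_*$, then $\|\vy^+\|\le(1-\varepsilon_*)\|\vy\|$.
\item If $s\le1$, then $\|\vy^+\|\le e^{-b\gamma\Delta}\|\vy\|$.
\end{enumerate}
\end{lem}

\begin{proof}
By A.1, $\vy^+=(I-P)\vy$ for the symmetric operator $P:=\eta\int_0^1\nabla_{\vy}^2\Loss(x,\tau\vy)\,d\tau$. By A.2 and A.3,
\begin{equation}\label{eq:P}
0\preceq\eta(1-\delta)H(x)\preceq P\preceq\eta(1+\delta)H(x)\preceq sI.
\end{equation}

(a) Let $Q:=\inner{\vy}{H(x)\vy}$. Since $s>2$, we have $\eta(1+\delta)Q\ge\rho s\|\vy\|^2\ge2\rho\|\vy\|^2$, and so $c\|\vy\|^3\le cr\|\vy\|^2\le\frac12(\beta-\chi)Q$. Now \eqref{eq:taylor} and B.1 give
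\[
G\;\ge\;\Delta/\eta\;\ge\;m+\tfrac12\beta Q-c\|\vy\|^3\;\ge\;m+\tfrac12\chi Q.
\]
Using $P^2\preceq sP$, then $2<s\le s(x_0)$ and \eqref{eq:P}, we obtain
\[
\|\vy^+\|^2-\|\vy\|^2=\inner{\vy}{(P^2-2P)\vy}\le(s(x_0)-2)\,\eta(1+\delta)Q=\tfrac12K\eta\chi Q\le K\Delta.
\]

(b) Here $\Delta>0$ by \eqref{eq:tail}, and the spectrum of $P$ lies in $[0,s]\subseteq[0,2]$.

(c), (d) In both cases $x\ge x_*$, so \eqref{eq:cond} and \eqref{eq:P} place the spectrum of $P$ in $[\varepsilon_*s,s]$. In case (c), this interval lies in $[\varepsilon_*,2-\varepsilon_*]$, so $\|I-P\|_{\mathrm{op}}\le1-\varepsilon_*$. In case (d), $\|I-P\|_{\mathrm{op}}\le1-\varepsilon_*s\le e^{-\varepsilon_*s}$, and \eqref{eq:tail} gives
\[
\varepsilon_*s=\rt(1-\delta)\,\eta\lambda_1(x)\;\ge\;\rt(1-\delta)\frac{\lambda_-}{A_+}\,\eta g(x,\vy)=b\gamma\Delta.\qedhere
\]
\end{proof}

\subsection{The trajectory: confinement, progress and damping}

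\step{Step 1: An invariant region}
The initial point belongs to
\[
\mathcal R:=\bigl\{(x,\vy):\ x\ge x_0,\quad \|\vy\|\le r,\quad \|\vy\|^2\le\|\vy_0\|^2+K(x-x_0)\bigr\},
\]
and GD maps $\mathcal R$ into itself. Indeed, if $x\ge x_*$, then by (b) the step increases $x$ and does not increase $\|\vy\|$. If $x<x_*$, then $x<x+\Delta\le x_*+\eta G$ by (a), so (a) and \eqref{eq:adm} give
\[
\|\vy^+\|^2\le\|\vy_0\|^2+K(x+\Delta-x_0)\le r^2.
\]
Thus $\|\vy_t\|\le r$ for all $t$, and Lemma~\ref{lem:step} applies at every step. In particular, $x_t$ is increasing and $s(x_t)$ is nonincreasing.

\step{Step 2: Progress}
For $t\le\ts$, part (a) gives $x_t-x_0\ge\eta mt$. Hence $\ts\le\lceil(x_*-x_0)/(\eta m)\rceil$, and $s(x_{\ts})\le2$ because $x_{\ts}\ge x_*$. On $[x_0,x_*]$, B.1 says that $(e^{\beta x}H(x))'\preceq0$, so $\lambda_1(x)\le\lambda_1(x_0)e^{-\beta(x-x_0)}$ there. This proves Part~I.

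For $t\ge\ts$, put $z_t:=e^{b(x_t-x_*)}\ge1$. By $e^u\ge1+u$ and \eqref{eq:tail},
\begin{equation}\label{eq:clock}
z_{t+1}\ge z_t\bigl(1+b\eta\,g(x_t,\vy_t)\bigr)\ge z_t+\alpha.
\end{equation}
So $z_t\ge1+\alpha(t-\ts)$. Since $\lambda_1(x_t)\le\lambda_+/z_t$, both rates in Part~II follow.

\step{Step 3: Damping}
Since $s(x_t)\to0$ and $\varepsilon_*\le1$, we have $\ts\le\tl\le\tp<\infty$. Iterating (b) gives (i). For $\tl\le t<\tp$ we have $1<s(x_t)\le2-\varepsilon_*$, so iterating (c) gives (ii). From time $\tp$ on, (d) says that $z_t^{\gamma}\|\vy_t\|$ is nonincreasing. With \eqref{eq:clock}, this gives
\[
\|\vy_t\|\le\Bigl(\frac{z_{\tp}}{z_t}\Bigr)^{\gamma}\|\vy_{\tp}\|
\le\Bigl(1+\frac{\alpha(t-\tp)}{z_{\tp}}\Bigr)^{-\gamma}\|\vy_{\tp}\|,
\]
which is (iii). \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\step{Step 1: Hypotheses}
For the loss \eqref{eq:model}, $\ell(x)=e^{-x}$, $H(x)=\sigma e^{-x}$ and $g=\Loss$. Take $x_0=\bar x=\tilde x=x_{\mathrm{tail}}=0$. Assumptions A and B and condition \eqref{eq:cond} hold, with $\delta=c=0$, $b=\beta=\chi=\rho=\rt=1$ and $\gamma=\lambda_-/A_+=\sigma/(1+\sigma r^2/2)$. Write $s_t:=s(x_t)$, so that $s_0=\eta\sigma$. The last condition in \eqref{eq:adm} reads
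\[
y_0^2+2(s_0-2)\bigl(\log(s_0/2)+s_0(1/\sigma+r^2/2)\bigr)\le r^2.
\]
It holds for all $|y_0|\le r/2$ and all $s_0$ in some open interval with left endpoint $2$.

\step{Step 2: A trajectory that never meets the line}
Since $y_{t+1}=(1-s_t)y_t$, we need $y_0\ne0$ and $s_t\ne1$ for all $t$. When $y_0=0$, the sequence $s_t$ is an orbit of $s\mapsto se^{-s/\sigma}$. This map is at most two-to-one, so only countably many $s_0$ lead to the value $1$. Fix any other $s_0$ in the interval of Step~1. Its orbit passes from above $1$ to below $1$ at some finite step. By continuity, the same happens for all small $y_0\ne0$. As $s_t$ is decreasing, such a trajectory has $y_t\ne0$ for every $t$.

\step{Step 3: The rate}
As in the warmup, $e^{x_t}\ge\eta t$, so $s_t\le\sigma/t$. Fix an integer $T>\sigma$. Since $\log(1-\sigma/j)=-\sigma/j+O(j^{-2})$, for $t>T$ we get
\[
|y_t|\ge|y_T|\prod_{j=T}^{t-1}\Bigl(1-\frac{\sigma}{j}\Bigr)\gtrsim t^{-\sigma}.
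\]
This proves the proposition. \qed

\section{The Auxiliary Estimates of Tarmoun et al.}\label{app:extra}

Theorems~3 and~4 in the appendix of \cite{tarmoun} record some estimates that their main theorem omits. Appendix~\ref{app:proof} does not need them, but we derive them so that nothing is lost in the comparison.

Lemma~\ref{lem:step}(a) gives the overshoot bound $x_{\ts}-x_*\le\eta G$, and (b) gives nonexpansion for all $t\ge\ts$ without \eqref{eq:cond}. The proof of (c) also works with any $\varepsilon\in(0,\varepsilon_*]$ in place of $\varepsilon_*$.

For the two-sided schedules, put $a:=b\eta A_+$ and $\alpha_+:=a(e^B-1)/B$. Since $\eta(1+\delta)\lambda_-\le s(x_*)\le2$, we have $a\le B$. For $t\ge\ts$, it follows that $0<b(x_{t+1}-x_t)\le a/z_t\le B$. Convexity of the exponential on $[0,B]$ then gives $z_{t+1}-z_t\le\alpha_+$. Together with \eqref{eq:clock},
\[
z_{\ts}+\alpha(t-\ts)\le z_t\le z_{\ts}+\alpha_+(t-\ts).
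\]
This bounds $x_t$ on both sides, and through \eqref{eq:tail} it does the same for $\lambda_1(x_t)$.

Finally, assume \eqref{eq:cond} and let $n_t:=\lceil z_{\ts}/\alpha_+\rceil+1+t-\ts$, so that $z_t\le\alpha_+n_t$. By \eqref{eq:tail} and \eqref{eq:exponents}, $\varepsilon_*s(x_t)\ge\gamma a/z_t\ge\gamma_0/n_t$. For $t\ge\tp$, the proof of (d) therefore bounds the contraction factor by $e^{-\gamma_0/n_t}\le(n_t/n_{t+1})^{\gamma_0}$. Hence $\|\vy_t\|\le(n_{\tp}/n_t)^{\gamma_0}\|\vy_{\tp}\|$, which is their explicit polynomial bound.

\end{document}
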